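# The Computational Price of Aggregating Noisy Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Training sets often carry several noisy labels per example, which are merged before learning. We determine exactly what merging costs a polynomial-time learner of halfspaces, under arbitrary feature distributions and instance-dependent noise. To every annotation model for a binary task we attach a number $\theta$, the largest fraction of one class that can be concealed inside the other. We give a polynomial-time learner with error arbitrarily close to $\min\{\theta,1/2\}$. No polynomial-time learner does better if Learning with Errors (LWE) is subexponentially hard, and no efficient statistical query learner does better unconditionally.

For $K$ independent labels with noise rate at most $\eta=(1-h)/2$, we find $\theta=2/(1+T_K(2/\eta-3))$, where $T_K$ is the Chebyshev polynomial. For $K\ge2$, every aggregation rule has a strictly larger $\theta$. The number of labels per example needed for error $\epsilon$ is of order $h^{-1/2}\log(1/\epsilon)$ if they are kept separate, $h^{-1}\log(1/\epsilon)$ under the best aggregation rule, and $h^{-2}\log(1/\epsilon)$ under majority vote. We also determine the trade-off between labels and running time when $K$ grows with the dimension.

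## 1 Introduction

Crowdsourced and expert-annotated datasets usually record several opinions about each example. The common practice is to reduce them to one label, most often by majority vote. Wei et al. [21] asked whether this is the right choice. They compared generalization bounds for several losses under class-conditional noise, and argued that separate labels are preferable when the noise is high or the annotators are few.

A comparison of upper bounds for particular losses does not say what the best learner can do with either kind of data. Moreover, some examples are harder to annotate than others. When the noise rate varies with the example, the main obstacle is computational. A learner with unlimited time reaches any accuracy from one label per example [15], whereas efficient learners stop at a constant error, even for halfspaces [9, 10, 16]. We therefore ask:

**What is the smallest error that an efficient learner can reach from $K$ noisy labels per example, with and without aggregation?**

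Our contributions are as follows.

- **An exact answer for every annotation model.** Under LWE, the best error attainable for halfspaces in polynomial time is $\min\{\theta,1/2\}$, where $\theta$ is a convex-geometric parameter of the model (Theorem 3.7). The annotators may be correlated, unequal or partly adversarial, and they may abstain. The upper bound holds for every class that is weakly learnable under Massart noise (Theorem 3.4).
- **The exact price of aggregation.** We compute $\theta$ for separate labels, for the best aggregation rule and for majority vote (Theorems 4.2 and 4.3). At a fixed target error, $K$ separate labels do the work of order $K^2$ optimally aggregated labels, or of order $K^4$ majority votes. With noise rates up to 40% and five labels, the optimal error is 46.5% after majority vote and 0.55% without it.
- **The trade-off with time.** With $N$ examples and $L=\min\{K,\log N\}$, the three treatments are worth $KL^3$, $KL$ and $K$ votes (Theorem 4.5). Up to constants, the optimal policy is to vote within $L$ blocks and to keep the blocks separate.

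### 1.1 Related Works

**Separate and aggregated labels.** Ipeirotis et al. [12] compare the two treatments empirically. Cheng, Asi and Duchi [5] prove gaps in asymptotic variance for generalized linear models. These results, like those of [21], are statistical. Awasthi et al. [1] study efficient learning with adaptive queries to a crowd that contains perfect labelers, and Heinecke and Reyzin [11] study workers with classification noise. We know of no earlier determination of the error attainable in polynomial time from repeated labels with instance-dependent noise.

**Efficient learning with noisy labels.** Halfspaces are efficiently learnable to any accuracy under a constant noise rate [2]. Under Massart noise bounded by $\eta$, noisy-label error $\eta+\epsilon$ is attainable [7, 4]. Diakonikolas et al. [8] reach the same guarantee by boosting. Our learner uses their idea of withholding confident points and checking them for overconfidence.

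Diakonikolas and Kane [9] proved an $\Omega(\eta)$ statistical query lower bound, which Nasser and Tiegel [16] sharpened to $\eta$. Diakonikolas, Kane, Manurangsi and Ren [10] proved $\Omega(\eta)$ hardness from LWE. Lemma 3.5 adapts their construction, including the mixture of nearby periods and the removal of boundary intervals. All these works concern one label per example.

**Mixtures and polynomials.** The parameter $\theta$ is a set-valued relative of the mixture proportions of Scott, Blanchard and Handy [18]. Our scores generalize backward loss correction [17]. Unbiased estimation of polynomials and its duality with moment matching are standard in functional estimation [19, 22], and a $K\log N$ effect for binomial mixtures appears in [20]. The advantage of one-sided over two-sided polynomial approximation is also used in reliable learning [13].

## 2 Formulation

The features $X$ have an arbitrary distribution on $\{0,1\}^d$. The clean label is $f^*(X)\in\{\pm1\}$ for an unknown $f^*$ in a class $\mathcal F$, which is the class of affine halfspaces unless stated otherwise. Features of polynomial bit length reduce to this case by binary expansion. The error of a classifier $g$ is $R(g)=\mathbb P(g(X)\ne f^*(X))$.

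**Definition 2.1 (Annotation model).** A model $\mathcal Q$ consists of a finite set $\mathcal Z$ and two nonempty compact sets $\mathcal Q_+,\mathcal Q_-$ of distributions on $\mathcal Z$. An instance assigns to each $x$ an arbitrary, unknown $Q_x\in\mathcal Q_{f^*(x)}$. The learner receives independent pairs $(X,Z)$ with $Z\sim Q_X$. We write $\mathcal C_y$ for the convex hull of $\mathcal Q_y$.

### 2.1 Label Separation

Fix $0<\eta<1/2$, and put $h=1-2\eta$, $I_+=[h,1]$ and $I_-=[-1,-h]$. Let $P_m$ be the law of $K$ independent signs with mean $m$. The separation model is
$$\mathcal Z=\{\pm1\}^K,\qquad \mathcal Q^\circ_y=\{P_m:m\in I_y\}.$$
Thus each example has its own unknown noise rate in $[0,\eta]$. For $K=1$ this is Massart noise. The learner may use the $K$ labels jointly. The narrower treatment of [21], which averages a loss over the labels, is covered by Corollary 4.4.

### 2.2 Label Aggregation

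An aggregation rule is a function $A:\{\pm1\}^K\to[-1,1]$, fixed in advance. It replaces the labels $z$ by one random sign with mean $A(z)$. This includes all deterministic rules. Under $P_m$, the new label has mean
$$a(m)=\mathbb E_{P_m}A=\sum_{S\subseteq[K]}\widehat A(S)\,m^{|S|},\tag{1}$$
where $\widehat A(S)$ are the Fourier coefficients of $A$. The aggregated model $\mathcal Q^A$ consists of the signs with mean in $a(I_y)$.

**Example: majority vote.** For odd $K$, write $M_K(m)$ for the mean of the majority vote. Its largest noise rate is $\eta_K=\mathbb P(\mathrm{Bin}(K,\eta)>K/2)$. We take $K$ odd whenever majority vote is discussed.

### 2.3 Efficient Learners

A learner *reaches error $\epsilon$* if, on every instance, with probability at least $2/3$ it outputs a possibly randomized circuit $g$ with $R(g)\le\epsilon$. The *efficient error* $\epsilon^*(\mathcal Q)$ is the infimum of the constants $\epsilon$ that can be reached in time $\mathrm{poly}(d)$.

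A statistical query (SQ) learner [14] receives no examples. It asks for expectations $\mathbb E\,\phi(X,Z)$ with $|\phi|\le1$, which are answered up to an additive tolerance.

Identify $\mathbb R/\mathbb Z$ with $[-\frac12,\frac12)$. An LWE sample with secret $s\in\{\pm1\}^n$ is $v=(a,\langle s,a\rangle+e\bmod 1)$, where $a$ is uniform on $[-\frac12,\frac12)^n$ and $e$ is independent noise.

**Assumption 2.2 (LWE).** There is $\beta>1/2$ such that, for all large $n$, no circuit of size $2^{n^\beta}$ distinguishes the following with advantage $1/4$: independent uniform points of $[-\frac12,\frac12)^{n+1}$, and independent LWE samples with a common uniform secret and Gaussian noise of standard deviation $n^{-5}$.

Lemma 2.5 of [10] derives the hardness of this problem, for every $\beta<1$ and every inverse-polynomial noise level, from the standard subexponential LWE assumption. We use the non-uniform form.

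## 3 The Efficient Error of an Annotation Model

**Definition 3.1 (Masking rate).** The masking rate $\theta(\mathcal Q)$ is the largest $t\in[0,1]$ such that
$$(1-t)V+tU=W\quad\text{for some } y\in\{\pm1\},\ \ V,W\in\mathcal C_y,\ \ U\in\mathcal C_{-y}.\tag{2}$$

In words, a population of which a fraction $t$ has label $-y$ can produce the same annotations as a population whose labels all equal $y$.

### 3.1 Learning up to the Masking Rate

**Definition 3.2 (Scores).** Functions $\psi_+,\psi_-:\mathcal Z\to\mathbb R$ are *scores of level $\theta$* if, for both $y$,
$$0\le\mathbb E_Q\psi_y\le\theta\quad(Q\in\mathcal Q_y),\qquad \mathbb E_Q\psi_y\le\theta-1\quad(Q\in\mathcal Q_{-y}).$$
The score of a classifier is $\Gamma(g)=\mathbb E\,\psi_{g(X)}(Z)$.

**Lemma 3.3 (Duality).**

(a) Scores of level $\theta$ satisfy $R(g)\le\theta-\Gamma(g)$ for every $g$, and their existence implies $\theta(\mathcal Q)\le\theta$.

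(b) Rational-valued scores of level $\theta$ exist whenever $\theta(\mathcal Q)<\theta<1$.

The target has $\Gamma(f^*)\ge0$. The next theorem shows that a classifier with almost nonnegative score can be found efficiently.

A *weak Massart learner* for $\mathcal F$ receives a number $h'>0$ and examples $(X,Y')$, with $Y'\in\{\pm1\}$ and $f^*(X)\,\mathbb E[Y'\mid X]\ge h'$. In time $\mathrm{poly}(d,1/h',\log(1/\delta))$, with probability $1-\delta$, it returns a classifier $g_0$ with $\mathbb E[g_0(X)Y']\ge1/\mathrm{poly}(d,1/h')$.

Halfspaces have such a learner. The main theorem of [7] gives $\mathbb P(g_0(X)\ne Y')\le\eta'+\epsilon'$ in time $\mathrm{poly}(d,1/\epsilon')$, under any distribution on $\{0,1\}^d$ and Massart noise at most $\eta'<1/2$. Taking $\eta'=(1-h')/2$ and $\epsilon'=h'/4$ gives correlation $h'/2$. Repetition and validation raise the confidence.

**Theorem 3.4 (Upper bound).** Let $\mathcal F$ have a weak Massart learner. Given scores of level $\theta\le1/2$ with $|\psi_\pm|\le\Lambda$, where $\Lambda\ge1$, and given $\gamma,\delta\in(0,1)$, one can find in time $\mathrm{poly}(d,\Lambda,1/\gamma,\log(1/\delta))$ a classifier $g$ such that, with probability $1-\delta$,
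$$\Gamma(g)\ge-\gamma,\qquad\text{and hence}\qquad R(g)\le\theta+\gamma.$$

The guarantee tolerates small errors in the model. If every $Q_x$ is within total variation distance $\tau$ of $\mathcal Q_{f^*(x)}$, then $\psi_\pm+2\Lambda\tau$ are scores of level $\theta+4\Lambda\tau$.

### 3.2 Hardness below the Masking Rate

Call an input $v$ *null* if it is uniform. Call it *planted* if it is an LWE sample whose noise has a density supported on $[-n^{-4},n^{-4}]$.

**Lemma 3.5 (A hidden bit).** Fix $0<p<\theta\le1/2$ and $\zeta>0$. For large $n$ there are $d_0=2^{O(\sqrt n\log n)}$ and a randomized $\mathrm{poly}(d_0)$-time map that, given $v$, either rejects or outputs $(X,b)\in\{0,1\}^{d_0}\times\{0,1\}$. It rejects null and planted inputs with probability $o(1)$. Conditionally on acceptance:

(a) For null inputs, $X$ and $b$ are independent and $\mathbb P(b=1)=p+o(1)$.

(b) For planted inputs, there is a halfspace $H$, depending on the secret, with
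$$\mathbb P(b=1\mid X)=1\text{ on }H,\qquad\mathbb P(b=1\mid X)\le\theta\text{ off }H,\qquad\mathbb P(b=1,X\notin H)\le\zeta.$$

We allow (2) to hold approximately in the next theorem, so that it also applies to models that vary with $d$.

**Theorem 3.6 (Lower bound).** Fix $0<\epsilon<\theta\le1/2$ and $k\ge1$, and let $d$ be large in terms of these constants. Consider a model with $V,W\in\mathcal C_y$, $U\in\mathcal C_{-y}$ and $t\in[\theta,1]$.

(a) Let $N\le d^k$. Suppose that $d_{\rm TV}((1-t)V+tU,W)\le1/(100N)$, and that circuits of size $d^k$ sample $U$ and $V$ within distance $1/(100N)$. Under Assumption 2.2, no learner with $N$ examples and time $d^k$ reaches error $\epsilon$.

(b) If $(1-t)V+tU=W$, then every SQ learner that reaches error $\epsilon$ uses $d^{\Omega(\log d/(\log\log d)^2)}$ queries or tolerance $d^{-\Omega(\log d/(\log\log d)^2)}$.

### 3.3 The Characterization

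**Theorem 3.7 (Main theorem).** Under Assumption 2.2, every annotation model satisfies
$$\epsilon^*(\mathcal Q)=\min\{\theta(\mathcal Q),\,1/2\}.$$
The upper bound needs no assumption. The lower bound holds unconditionally for SQ learners with polynomially many queries of inverse-polynomial tolerance.

**Corollary 3.8.** Under Assumption 2.2, halfspaces are efficiently learnable to every constant error if and only if neither of $\mathcal C_+,\mathcal C_-$ meets the affine hull of the other.

With unlimited time it is enough that $\mathcal C_+$ and $\mathcal C_-$ are disjoint. A separating function then turns $Z$ into a Massart label, and $O(d)$ examples suffice for any constant error [15]. The error floors in the next section are therefore entirely computational.

## 4 Separation versus Aggregation

Let $u=2/\eta-3=(1+3h)/(1-h)$, and define
$$\theta^\circ(K,h)=\frac2{1+T_K(u)},\qquad \theta^\bullet(K,h)=\min_{\deg p\le K}\ \max_{h\le|m|\le1}|p(m)-\operatorname{sign}m|,\qquad\theta^{\rm MV}(K,h)=\frac{\eta_K}{1-\eta_K}.$$

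**Lemma 4.1 (Extremal polynomials).**

(a) Let $t=\theta^\circ(K,h)$. There are probability measures $\mu_0,\mu_1$ on $I_+$, each with at most $K+1$ atoms, such that $(1-t)\int p\,d\mu_1+t\,p(-h)=\int p\,d\mu_0$ for all polynomials $p$ of degree at most $K$.

(b) For each $p$ of degree at most $K$, there are $t\in[\theta^\bullet(K,h),1]$, a sign $y$, and points $m_0,m_1\in I_y$ and $m_2\in I_{-y}$ with $(1-t)p(m_1)+t\,p(m_2)=p(m_0)$.

(c) There are universal constants $c,C>0$ such that, for $h\le1/2$,
$$e^{-4K\sqrt h}\le\theta^\circ\le4e^{-K\sqrt h},\qquad\tfrac13e^{-3Kh}\le\theta^\bullet\le Ce^{-cKh},\qquad\tfrac14e^{-2Kh^2}\le\theta^{\rm MV}\le2e^{-Kh^2/2}.$$

### 4.1 Exact Thresholds

**Theorem 4.2 (Separation).** We have $\theta(\mathcal Q^\circ)=\theta^\circ(K,h)$. Error $\theta^\circ(K,h)+\gamma$ can be reached in time $\mathrm{poly}(d,2^K,1/\gamma)$.

**Theorem 4.3 (Aggregation).** We have $\min_A\theta(\mathcal Q^A)=\theta^\bullet(K,h)$, and majority vote has masking rate $\theta^{\rm MV}(K,h)$. For every $K\ge2$ and $0<h<1$,
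$$\theta^\circ(K,h)<\theta^\bullet(K,h).$$

Combine these results with Theorem 3.7. For $K\ge2$, whenever separate labels allow an efficient learner to beat a coin flip, every aggregation rule strictly increases the efficient error. For $h\le1/2$ and $\epsilon\le1/16$, Lemma 4.1(c) gives the least $K$ with efficient error at most $\epsilon$, up to universal constants:

| Treatment | Labels per example |
|---|---|
| Separation | $h^{-1/2}\log(1/\epsilon)$ |
| Best aggregation rule | $h^{-1}\log(1/\epsilon)$ |
| Majority vote | $h^{-2}\log(1/\epsilon)$ |

The benefit of separation depends on using the labels of an example together.

**Corollary 4.4 (Averaged losses).** Consider an SQ learner with polynomially many queries of inverse-polynomial tolerance, all of the form $\frac1K\sum_i\phi(x,z_i)$ with $|\phi|\le1$. Whatever $K$ is, it cannot reach a constant error below $\min\{\eta/(1-\eta),1/2\}$.

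Gradient descent on a loss averaged over the labels, viewed as an SQ algorithm, is such a learner.

### 4.2 Labels versus Running Time

The learner of Theorem 4.2 takes time exponential in $K$. The next theorem shows how much of the advantage remains with less time.

**Theorem 4.5.** Fix $0<\epsilon\le1/16$. Let $h\in(0,1/2]$ and $K\le\mathrm{poly}(d)$ depend on $d$. Put $r=3$ for separation, $r=1$ for aggregation by a freely chosen rule, and $r=0$ for majority vote. There are $c,C>0$, depending only on $\epsilon$, such that:

(a) If an integer $L$ satisfies $C\le L\le K$ and $h^2KL^r\ge C$, then the treatment reaches error $\epsilon$ in time $\mathrm{poly}(d,2^L)$.

(b) Under Assumption 2.2, if a polynomial-time learner with this treatment reaches error $\epsilon$ from $N\ge d$ examples, then for all large $d$,
$$h^2K\min\{K,\log N\}^r\ge c.$$

In particular, a polynomial-time learner that uses only $K=O(h^{-1/2})$ labels needs $2^{\Omega(K)}$ examples.

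### 4.3 Unknown Noise and Unequal Annotators

**Corollary 4.6 (Unknown noise bound).** The guarantee of Theorem 4.2 can be obtained without knowing $\eta$.

**Corollary 4.7 (Unequal annotators).** Suppose the $K$ labels are independent given $x$, and annotator $i$ has its own unknown noise rate $\eta_i(x)\in[0,\eta]$. The masking rate is then $2/(1+u^K)$. After majority vote it is still $\theta^{\rm MV}(K,h)$.

## 5 Numerical Illustration

Take $\eta=0.4$, so that $u=2$. The table lists the efficient errors given by the formulas above. The entries $0.38$ and $0.22$ are rounded numerical values of $\theta^\bullet$.

| Treatment | $K=1$ | $K=3$ | $K=5$ |
|---|---|---|---|
| Majority vote | 0.5 | 0.5 | 0.465 |
| Best aggregation rule | 0.5 | 0.38 | 0.22 |
| Separation, unequal annotators | 0.5 | $2/9\approx0.222$ | $2/33\approx0.061$ |
| Separation | 0.5 | $2/27\approx0.074$ | $2/363\approx0.0055$ |

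Majority vote needs more than 150 labels per example to match five separate ones.

The mechanism is visible at $K=2$. No aggregation rule beats a coin flip there, while separation has efficient error $1/4$. The optimal score $\psi_y$ equals $0$, $5/4$ or $-15/4$ when zero, one or two labels disagree with $y$. A split vote scores higher than unanimous agreement, because split votes reveal the noise that can account for unanimous disagreements on other examples. Voting discards this information.

## 6 Conclusions

For halfspaces, the masking rate determines the best error attainable in polynomial time under every annotation model, assuming LWE. Aggregation strictly raises this rate for independent repeated labels, and its cost in labels is largest when the noise is high. This supports the advice of [21] to keep noisy labels separate. It also shows that the gain requires scoring the labels of an example jointly.

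The results concern binary tasks whose clean labels are realizable, and aggregation rules that do not look at the features. The corresponding characterization for multiclass linear classifiers remains open.

## References

[1] P. Awasthi, A. Blum, N. Haghtalab, Y. Mansour. Efficient PAC learning from the crowd. COLT, 2017.

[2] A. Blum, A. Frieze, R. Kannan, S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 1998.

[3] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC, 1994.

[4] S. Chen, F. Koehler, A. Moitra, M. Yau. Classification under misspecification: Halfspaces, generalized linear models, and evolvability. NeurIPS, 2020.

[5] C. Cheng, H. Asi, J. Duchi. How many labelers do you have? A closer look at gold-standard labels. arXiv:2206.12041.

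[6] I. Diakonikolas, P. Gopalan, R. Jaiswal, R. Servedio, E. Viola. Bounded independence fools halfspaces. *SIAM Journal on Computing*, 2010.

[7] I. Diakonikolas, T. Gouleakis, C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. NeurIPS, 2019. arXiv:1906.10075.

[8] I. Diakonikolas, R. Impagliazzo, D. Kane, R. Lei, J. Sorrell, C. Tzamos. Boosting in the presence of Massart noise. COLT, 2021. arXiv:2106.07779.

[9] I. Diakonikolas, D. Kane. Near-optimal statistical query hardness of learning halfspaces with Massart noise. COLT, 2022.

[10] I. Diakonikolas, D. Kane, P. Manurangsi, L. Ren. Cryptographic hardness of learning halfspaces with Massart noise. NeurIPS, 2022. arXiv:2207.14266.

[11] S. Heinecke, L. Reyzin. Crowdsourced PAC learning under classification noise. arXiv:1902.04629.

[12] P. Ipeirotis, F. Provost, V. Sheng, J. Wang. Repeated labeling using multiple noisy labelers. *Data Mining and Knowledge Discovery*, 2014.

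[13] V. Kanade, J. Thaler. Distribution-independent reliable learning. COLT, 2014.

[14] M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 1998.

[15] P. Massart, É. Nédélec. Risk bounds for statistical learning. *Annals of Statistics*, 2006.

[16] R. Nasser, S. Tiegel. Optimal SQ lower bounds for learning halfspaces with Massart noise. COLT, 2022.

[17] N. Natarajan, I. Dhillon, P. Ravikumar, A. Tewari. Learning with noisy labels. NeurIPS, 2013.

[18] C. Scott, G. Blanchard, G. Handy. Classification with asymmetric label noise: Consistency and maximal denoising. COLT, 2013.

[19] K. Tian, W. Kong, G. Valiant. Learning populations of parameters. NeurIPS, 2017.

[20] R. K. Vinayak, W. Kong, G. Valiant, S. Kakade. Maximum likelihood estimation for learning populations of parameters. ICML, 2019.

[21] J. Wei, Z. Zhu, T. Luo, E. Amid, A. Kumar, Y. Liu. To aggregate or not? Learning with separate noisy labels. arXiv:2206.07181.

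[22] Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 2019.

## Appendix A: Proof Sketch of Core Theorems

**Step 1: Duality.** At each level $\theta$, either an identity (2) holds with $t\ge\theta$, or separating hyperplanes give scores.

**Step 2: Scores give a learner.** The conditional means of $\psi_+$ and $-\psi_-$ both agree weakly in sign with $f^*$. A proper mixture of the two therefore defines a Massart label, even if the mixing weight depends on $x$. The weak learner improves this weight until it is near an endpoint on most examples.

**Step 3: An identity gives hardness.** Annotate with $U$ when the hidden bit is $1$, and with $V$ otherwise. By (2), this is a legal instance. An accurate classifier would predict the hidden bit.

**Step 4: Polynomials.** With $K$ independent labels, conditional means are polynomials of degree $K$ in $m$. Separation allows two polynomials, each of which must be nearly flat on only one of $I_+$ and $I_-$. Aggregation forces one polynomial to be nearly flat on both. This is the difference between $h^{-1/2}$ and $h^{-1}$.

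## Appendix B: Full Proofs

### B.1 Proof of Lemma 3.3

(a) Given $X=x$, the mean of $\psi_{g(x)}(Z)$ is at most $\theta-\mathbf 1\{g(x)\ne f^*(x)\}$. Hence $\Gamma(g)\le\theta-R(g)$. The defining inequalities extend to the convex hulls, so (2) gives
$$0\le\mathbb E_W\psi_y\le(1-t)\theta+t(\theta-1)=\theta-t.$$

(b) The compact convex sets $(1-\theta)\mathcal C_y+\theta\mathcal C_{-y}$ and $\mathcal C_y$ are disjoint. Choose $\psi$ that strictly separates them, with larger means on $\mathcal C_y$. Add a constant so that its least mean on $\mathcal C_y$ is $0$.

Let $a\ge0$ and $c$ be its largest means on $\mathcal C_y$ and $\mathcal C_{-y}$. Then $(1-\theta)a+\theta c<0$, so $c<0$. Rescale so that $c=\theta-1$, which gives $a<\theta$. Multiplying by a number slightly above $1$ and adding a much smaller positive constant makes all three inequalities strict. A close rational approximation then serves as $\psi_y$. ∎

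### B.2 Proof of Theorem 3.4

For $t\in[-1,1]$, define
$$\Psi(t,z)=\frac{1+t}2\psi_+(z)-\frac{1-t}2\psi_-(z).$$
Then $|\Psi|\le\Lambda$, $|\partial_t\Psi|\le\Lambda$ and $y\Psi(y,z)=\psi_y(z)$. Checking both values of $f^*(x)$ in Definition 3.2 gives
$$f^*(x)\,\mathbb E[\Psi(t,Z)\mid X=x]\ge\frac{1-|t|}2(1-\theta)\ge\frac{1-|t|}4.\tag{3}$$

Put $\xi=\gamma/(7\Lambda)$. Let $\omega\le1$ be the correlation guaranteed by the weak learner for $h'=\xi/(4\Lambda)$, and put $\mu=\xi\omega$.

**The algorithm.** Maintain $F:\{0,1\}^d\to[-1,1]$, initially zero. In each round, let $g=\operatorname{sign}F$, with $\operatorname{sign}0=1$, and let $B=\{x:|F(x)|\le1-\xi\}$. Use fresh examples to estimate, each within $\xi$, the quantities $\mathbb P(B)$ and
$$c=\Lambda^{-1}\,\mathbb E\big[g(X)\Psi(F(X),Z)\mathbf 1\{X\notin B\}\big].$$

1. If the estimate of $\mathbb P(B)$ exceeds $2\xi$, draw examples conditioned on $X\in B$. Give each a random sign $Y'$ with mean $\Psi(F(X),Z)/\Lambda$. Run the weak learner to obtain $g_0$, and set $D=g_0\mathbf 1_B$.
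2. Otherwise, if the estimate of $c$ is below $-2\xi$, set $D=-g\mathbf 1_{B^c}$.
3. Otherwise, stop and output $g$.

In cases 1 and 2, replace $F$ by $F+\mu D$. Since $\mu\le\xi\le1/7$, the function $F$ stays in $[-1,1]$. By (3), the examples in case 1 satisfy the promise of the weak learner.

**Termination.** Suppose all estimates and calls succeed. In case 1 we have $\mathbb P(B)\ge\xi$, and in case 2 we have $c\le-\xi$. In both cases,
$$\mathbb E[D(X)\Psi(F(X),Z)]\ge\Lambda\mu.$$
The potential $\Phi(F)=\mathbb E\int_0^{F(X)}\Psi(t,Z)\,dt$ starts at $0$ and never exceeds $\Lambda$. Each update raises it by at least
$$\mu\,\mathbb E[D(X)\Psi(F(X),Z)]-\Lambda\mu^2/2\ge\Lambda\mu^2/2.$$
So there are at most $2/\mu^2$ updates. Give each estimate and call a failure probability equal to a small constant times $\delta\mu^2$, and abort if the resulting polynomial time bound is exceeded. A union bound gives success probability $1-\delta$.

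**Accuracy.** At termination, $\mathbb P(B)\le3\xi$ and $c\ge-3\xi$. Off $B$ we have $|F-g|\le\xi$. Therefore
$$\Gamma(g)=\mathbb E[g(X)\Psi(g(X),Z)]\ge\Lambda c-\Lambda\xi-\Lambda\mathbb P(B)\ge-7\Lambda\xi=-\gamma.$$
Lemma 3.3(a) gives the error bound. ∎

### B.3 Proof of Lemma 3.5

**Step 1: The map.** Choose a rational $\kappa\in(0,1/2]$ with $\kappa^2\le\zeta$ and $(1+2\kappa)\frac p{1-p}\le\frac\theta{1-\theta}$. Set
$$\nu=n^{-4},\quad\rho_1=n^{-3},\quad\rho_0=(1+\kappa)\rho_1,\quad J=\lceil\sqrt n/\kappa\rceil+1,\quad\alpha=3J\rho_1.$$
Let $S_0=[-\rho_0,\rho_0]$ and
$$S_1=\big\{\sigma\in[-\rho_1,\rho_1]:\ \big|\sigma j+\alpha-\rho_0|j|\big|>8\nu\text{ for all integers }0<|j|\le n\big\}.$$
The excluded set has length $O(\nu\log n)=o(\rho_1)$, so $|S_0|/|S_1|=1+\kappa+o(1)$.

Draw $b\sim\mathrm{Bernoulli}(p)$, and then draw $\sigma$ uniformly from $S_b$. With $\mathbf e_{n+1}$ the last coordinate vector, put
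$$x=(1+\sigma)v+b\alpha\,\mathbf e_{n+1}.$$
Accept if $x\in\Omega=[-\frac12+n^{-2},\frac12-n^{-2}]^{n+1}$. The output $X$ will be a function of $x$.

Each coordinate of $v$ is uniform for both kinds of input, and $\rho_0+\alpha=o(n^{-2})$. So the rejection probability is $O(1/n)$. Moreover, for all $b$ and $\sigma$, every $x\in\Omega$ has its preimage inside $[-\frac12,\frac12)^{n+1}$. For null inputs, the density of $x$ given $b$ is therefore constant on $\Omega$. This proves (a).

**Step 2: Supports for planted inputs.** Put $w=(-s,1)$. Then $\langle w,v\rangle=j+e$ for an integer $j$ with $|j|\le n$, and
$$\langle w,x\rangle=j+\lambda,\qquad\lambda=\sigma j+b\alpha+(1+\sigma)e.$$
Since $|\lambda|<1/8$, both $j$ and $\lambda$ are functions of $x$. If $b=0$, then $|\lambda|\le\rho_0|j|+2\nu$. If $b=1$, there are two cases.

- *Outer case: $\sigma j+\alpha>\rho_0|j|$.* The definition of $S_1$ gives $\lambda\ge\rho_0|j|+6\nu$; for $j=0$, use $\alpha>8\nu$. Also $\alpha>\kappa\rho_1|j|$, so $|j|\le3J/\kappa$.
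- *Inner case: $\sigma j+\alpha\le\rho_0|j|$.* Then $\alpha\le(2+\kappa)\rho_1|j|$, so $|j|>J$. The definition of $S_1$ gives $\lambda\le\rho_0|j|-6\nu$. Also $\lambda\ge-\rho_1|j|+\alpha-2\nu$. Hence $|\lambda|\le\rho_0|j|-2\nu$.

Let $H_0$ be the set of $x$ for which $\langle w,x\rangle$ lies in
$$\bigcup_{|j|\le3J/\kappa}\big(j+\rho_0|j|+4\nu,\ j+\tfrac14\big).\tag{4}$$
Almost surely, $x\in H_0$ exactly when $b=1$ and the outer case holds. Also, $\langle w,x\rangle$ is at distance at least $2\nu$ from every endpoint in (4).

We have $|j|\le|\langle s,a\rangle|+1$ and $\mathbb E\langle s,a\rangle^2=n/12$. By Chebyshev's inequality, $\mathbb P(|j|>J)\le\kappa^2/12$. After conditioning on acceptance, $\mathbb P(b=1,x\notin H_0)\le\zeta$.

**Step 3: Densities.** Let $g_b$ be the density of $x$ given $b$, before rejection, and let $\varphi$ be the density of $e$. Off $H_0$, the density $g_1$ vanishes almost everywhere except where $J<|j|\le n$ and $|\lambda|\le\rho_0|j|-2\nu$. At such a point of $\Omega$,
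$$g_b(x)=\frac1{|S_b|}\int_{S_b}(1+\sigma)^{-(n+1)}\varphi\Big(\frac{j+\lambda-b\alpha}{1+\sigma}-j\Big)\,d\sigma=\frac{1+o(1)}{|j|\,|S_b|}\ \mathbb P_e\Big(\frac{\lambda-b\alpha-e}{j+e}\in S_b\Big).$$
The second equality substitutes $e$ for the argument of $\varphi$, whose derivative in $\sigma$ has magnitude $(1+o(1))|j|$. The $o(1)$ terms are uniform in $x$, $s$ and $\varphi$.

For $b=0$ the last probability equals $1$, because
$$\Big|\frac{\lambda-e}{j+e}\Big|\le\frac{\rho_0|j|-\nu}{|j|-\nu}\le\rho_0.$$
Thus $g_1/g_0\le(1+o(1))|S_0|/|S_1|\le1+2\kappa$. By the choice of $\kappa$, we get $\mathbb P(b=1\mid x)\le\theta$ off $H_0$.

**Step 4: Encoding.** Replace each coordinate by the integer $k_i=\lfloor(x_i+\frac12)(n+1)/\nu\rfloor$. The corresponding rounding moves $\langle w,x\rangle$ by at most $\nu$, so it almost surely preserves membership in $H_0$.

The union (4) has $O(\sqrt n)$ intervals. Membership is therefore decided by the sign of a polynomial of degree $O(\sqrt n)$ in $k_1,\dots,k_{n+1}$. Let $X$ list the binary digits of all monomials up to this degree. Then $X$ has length $2^{O(\sqrt n\log n)}$, and the polynomial is an affine function of $X$. This defines $H$.

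Conditional probabilities given $X$ are averages of those given $x$, over points on the same side of $H_0$. This proves (b).

Finally, reading $v$ and $\sigma$ to $n^2$ bits changes the output with probability $O(2^{-n})$, because each coordinate of $v$ is uniform. This is negligible for the $2^{o(n)}$ samples used below. ∎

### B.4 Proof of Theorem 3.6

Choose $p\in(\epsilon,\theta)$ and $\zeta=(p-\epsilon)/4$, and apply Lemma 3.5. Let $n$ be the largest integer with $d_0(n)+n\le d$. Then
$$d=2^{O(\sqrt n\log n)},\qquad n=\Omega\big((\log d/\log\log d)^2\big).$$
Pad $X$ to length $d$ with uniform bits. Every value of $X$ now has probability at most $2^{-n}$.

If $b=1$, draw $Z\sim U$ and put $Y_b=-y$. If $b=0$, draw $Z\sim V$ and put $Y_b=y$.

For null inputs, every classifier $g$ satisfies
$$\mathbb P(g(X)\ne Y_b)\ge p-o(1).\tag{5}$$
For planted inputs, let $f^*=-y$ on $H$ and $f^*=y$ elsewhere. Then
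$$\mathbb P(g(X)\ne Y_b)\le R(g)+\zeta.\tag{6}$$

**The planted data are nearly legal.** On $H$, the law of $Z$ given $X=x$ is $\bar Q_x:=U\in\mathcal C_{-y}$. Off $H$, put $\pi=\mathbb P(b=1\mid X=x)\le t$. The law of $Z$ is
$$(1-\pi)V+\pi U=\Big(1-\frac\pi t\Big)V+\frac\pi t\big((1-t)V+tU\big).$$
Define $\bar Q_x=(1-\frac\pi t)V+\frac\pi tW\in\mathcal C_y$. The displayed law is within $1/(100N)$ of $\bar Q_x$ in part (a), and equals it in part (b).

Each $\bar Q_x$ is a finite mixture of members of $\mathcal Q_{f^*(x)}$. Independently for each $x$, draw a component $Q_x$ according to the mixture weights. Every outcome is a legal instance, with the same target and the same distribution of $X$.

**Part (a).** With probability at least $1-N^22^{-n}$, the $N$ feature vectors are distinct. On this event, the annotations from the random instance are independent with laws $\bar Q_{X_i}$. Also, with probability $1-o(1)$, none of the $\mathrm{poly}(d)$ Gaussian noise values exceeds $n^{-4}$ in magnitude. So we may treat the LWE samples as planted inputs.

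The $N$ examples made from LWE samples are therefore within total variation distance $2/100+o(1)$ of a sample from a random legal instance. This includes the error in sampling $U$ and $V$. A learner that reaches error $\epsilon$ then outputs, with probability at least $2/3-2/100-o(1)$, a classifier with $\mathbb P(g(X)\ne Y_b)\le p-3\zeta$, by (6).

Estimate this probability from $n$ fresh pairs $(X,b)$, and compare it with $p-2\zeta$. By (5), the test distinguishes LWE samples from uniform points with advantage above $1/2$. It uses $2(N+n)$ input points and has size $\mathrm{poly}(d)<2^{n^\beta}$. This contradicts Assumption 2.2.

**Part (b).** We use an orthogonality argument as in [3]. Let $e$ be uniform on $[-n^{-4},n^{-4}]$, and let $G_s$ be the density of $v$. The Fourier series of $G_s-1$ is supported on the nonzero multiples of $(-s,1)$. These functions are thus pairwise orthogonal, and their squared norms are at most $n^4$. By Bessel's inequality, every function $\Phi$ with $|\Phi|\le1$ satisfies
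$$\sum_s\langle\Phi,G_s-1\rangle^2\le n^4.\tag{7}$$

Suppose the learner makes at most $2^{n/4}$ queries of tolerance $\tau=2^{-n/4}$. Fix its coins, and answer each query by its null expectation. The queries and the output $g$ then do not depend on $s$.

Apply (7) to $\Phi(v)=\mathbb E[\phi\,\mathbf 1\{\text{accept}\}\mid v]$, where $\phi$ is a query, the constant $1$, or $\mathbf 1\{g(X)\ne Y_b\}$. For all but an $O(n^42^{-n/4})$ fraction of secrets, all these expectations are within $\tau/8$ of their null values. After conditioning on acceptance, they are within $\tau/2$.

The random choice of the laws $Q_x$ perturbs a query's expectation with mean zero and variance at most $\sum_x\mathbb P(X=x)^2\le2^{-n}$. By Chebyshev's inequality and a union bound, all perturbations are at most $\tau/2$ with probability $1-O(2^{-n/4})$.

So, with probability $1-o(1)$ over the instance, all null answers are valid, and (5) and (6) give $R(g)\ge p-\zeta-o(1)>\epsilon$. Averaging over the coins yields a fixed instance on which the learner fails, against the oracle that returns the null answer whenever it is valid. The lower bound on $n$ gives the stated complexity. ∎

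### B.5 Proof of Theorem 3.7 and Corollary 3.8

A coin flip has error $1/2$. If $\theta(\mathcal Q)<1/2$, Lemma 3.3(b) and Theorem 3.4 reach every error above $\theta(\mathcal Q)$.

For the lower bound we may assume $\theta(\mathcal Q)>0$. Apply Theorem 3.6 with $t=\theta(\mathcal Q)$ and $\theta=\min\{t,1/2\}$. The fixed laws $U$ and $V$ can be sampled by storing $O(\log N)$ bits of each probability.

For the corollary, (2) with $t>0$ places $U$ in the affine hull of $\mathcal C_y$. Conversely, let $U\in\mathcal C_{-y}$ lie in that affine hull, and let $V$ be in the relative interior of $\mathcal C_y$. Then $(1-t)V+tU\in\mathcal C_y$ for small $t>0$. ∎

### B.6 Proof of Lemma 4.1

(a) The map $m\mapsto(1+h-2m)/(1-h)$ sends $I_+$ onto $[-1,1]$ and sends $-h$ to $u>1$. Let $x_0<\dots<x_K$ be the preimages of the points $\cos(i\pi/K)$. Lagrange interpolation gives
$$p(-h)=\sum_{i=0}^K\ell_i\,p(x_i),\qquad\operatorname{sign}\ell_i=(-1)^i.\tag{8}$$
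Taking $p=1$ gives $\sum\ell_i=1$. Taking the rescaled Chebyshev polynomial gives $\sum|\ell_i|=T_K(u)$. The positive weights therefore sum to $(T_K(u)+1)/2=1/t$, and the negative weights have total magnitude $1/t-1$. Move the negative terms to the left of (8) and multiply by $t$.

(b) If the intervals $p(I_+)$ and $p(I_-)$ meet, take $t=1$. Otherwise let $G>0$ be the gap between them, and let $p(I_y)$ be a longest one, of length $\ell$. Choose $m_0$ and $m_1$ to give the ends of $p(I_y)$ nearest to and farthest from the gap. Choose $m_2$ to give the near end of $p(I_{-y})$. The identity holds with
$$t=\ell/(\ell+G),\tag{9}$$
and no choice of points or of $y$ gives a larger $t$.

Now compose $p$ with the affine map that sends the gap to $(t-1,1-t)$ and puts $p(I_+)$ on the right. Both intervals then have length at most $2t$. The resulting polynomial is within $t$ of the sign function, so $t\ge\theta^\bullet$.

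(c) *Separation.* We have $1+4h\le u\le1+8h$. Hence $\operatorname{arccosh}u\le\sqrt{2(u-1)}\le4\sqrt h$, and $\operatorname{arccosh}u\ge\log(1+\sqrt{8h})\ge\sqrt h$. Both bounds follow from $T_K(u)=\cosh(K\operatorname{arccosh}u)$.

*Majority vote.* Hoeffding's inequality gives $\eta_K\le e^{-Kh^2/2}$. Majority is the likelihood ratio test between $P_h$ and $P_{-h}$, so Cauchy–Schwarz gives
$$2\eta_K=\sum_z\min\{P_h(z),P_{-h}(z)\}\ge\tfrac12\Big(\sum_z\sqrt{P_h(z)P_{-h}(z)}\Big)^2=\tfrac12(1-h^2)^K.$$
Now use $\eta_K\le\theta^{\rm MV}\le2\eta_K$.

*Aggregation.* By symmetrization, a best approximant $p$ may be taken odd. Then $1-p(m)^2$ is a polynomial of degree at most $K$ in $m^2$. It equals $1$ at $0$, and has magnitude at most $3\theta^\bullet$ for $m^2\in[h^2,1]$. Chebyshev's extremal inequality gives
$$1\le3\theta^\bullet\,T_K\Big(\frac{1+h^2}{1-h^2}\Big)\le3\theta^\bullet\Big(\frac{1+h}{1-h}\Big)^K\le3\theta^\bullet e^{3Kh}.$$

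For the upper bound we use the amplification argument of [6]. Jackson's theorem gives a polynomial $p_0$ of degree $O(1/h)$ that is within $1/4$ of $\frac34\max\{-1,\min\{1,m/h\}\}$ on $[-1,1]$. It maps $I_y$ into $y[\frac12,1]$. For odd $k$, the polynomial $M_k\circ p_0$ has degree $O(k/h)$ and is within $2e^{-k/8}$ of the sign function on $I_+\cup I_-$. Take $k$ of order $Kh$. If $Kh$ is bounded, use $\theta^\bullet\le1$. ∎

### B.7 Proof of Theorems 4.2 and 4.3 and Corollary 4.4

**Theorem 4.2.** Each $P_m(z)$ is a polynomial of degree at most $K$ in $m$. Lemma 4.1(a) therefore gives (2) with $t=\theta^\circ$, $U=P_{-h}$, $V=\int P_m\,d\mu_1$ and $W=\int P_m\,d\mu_0$.

For the reverse inequality, write $T_K(2x-1)=\sum_jc_jx^j$. Let $S$ be the number of labels in $z$ that differ from $y$, and put
$$\psi_y(z)=\frac{\theta^\circ}2\Big(1-\sum_{j=0}^Kc_j\,\eta^{-j}\binom Sj\Big/\binom Kj\Big).$$
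If each label differs from $y$ with probability $q$, then $\binom Sj/\binom Kj$ has mean $q^j$. Thus
$$\mathbb E\,\psi_y=\frac{\theta^\circ}2\big(1-T_K(2q/\eta-1)\big).\tag{10}$$
For $q\le\eta$ this lies in $[0,\theta^\circ]$. For $q\ge1-\eta$ it is at most $\frac{\theta^\circ}2(1-T_K(u))=\theta^\circ-1$. So these are scores of level $\theta^\circ$, and Lemma 3.3(a) gives $\theta(\mathcal Q^\circ)\le\theta^\circ$.

The $c_j$ alternate in sign, because all roots of $T_K(2x-1)$ are positive. Hence $\sum|c_j|\eta^{-j}=T_K(u+4)$. Since $x^K\le T_K(x)\le(2x)^K$ for $x\ge1$,
$$|\psi_y|\le\frac{1+T_K(u+4)}{1+T_K(u)}\le10^K.$$
Theorem 3.4 gives the running time when $\theta^\circ\le1/2$. Otherwise a coin flip suffices.

**Theorem 4.3.** Applying Lemma 4.1(b) to the polynomial (1) gives $\theta(\mathcal Q^A)\ge\theta^\bullet$ for every rule.

Conversely, let $p(m)=\sum_jp_jm^j$ have degree at most $K$ and be within $E<1$ of the sign function on $I_+\cup I_-$. Put $B=\sum_j|p_j|$ and
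$$A(z)=B^{-1}\sum_jp_j\,z_1\cdots z_j.$$
The aggregated label $\tilde y$ has mean $p(m)/B$. Hence
$$\psi_y(\tilde y)=(By\tilde y-1+E)/2\tag{11}$$
are scores of level $E$. A best approximant, for which $0<E=\theta^\bullet<1$, gives $\theta(\mathcal Q^A)\le\theta^\bullet$.

For majority vote, the means fill the intervals $\pm[1-2\eta_K,1]$. Formula (9), with $\ell=2\eta_K$ and $G=2-4\eta_K$, gives $\theta^{\rm MV}$.

For the strict inequality, let $p$ be an odd best approximant and put $P=(1-p)/\theta^\bullet$. Then $|P|\le1$ on $I_+$ and $P(-h)\ge2/\theta^\bullet-1$. By (8), $P(-h)\le T_K(u)$, with equality only if $P$ is the rescaled Chebyshev polynomial. The derivative of that polynomial has $K-1\ge1$ zeros, all in $(h,1)$, whereas $P'$ is even. So $2/\theta^\bullet-1<T_K(u)$, which means $\theta^\bullet>\theta^\circ$.

**Corollary 4.4.** Every one-label instance extends to a $K$-label instance with the same noise rates. The query $\frac1K\sum_i\phi(x,z_i)$ has the same expectation as the one-label query $\phi$. Apply Theorem 3.6(b) with $K=1$, where $\theta^\circ=\eta/(1-\eta)$. ∎

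### B.8 Proof of Theorem 4.5

(a) If $r=0$, Lemma 4.1(c) gives $\theta^{\rm MV}\le\epsilon/2$ for large $C$. Apply Theorem 4.2 to the single aggregated label.

Let $r\in\{1,3\}$. Let $k\ge K/(3L)$ be the largest odd integer at most $K/L$, and take majority votes within $L$ disjoint blocks of $k$ labels. Given $x$, the votes are independent with common mean $M_k(m)$.

We have $M_k'(m)=M_k'(0)(1-m^2)^{(k-1)/2}$. Here $M_k'(0)$ is the mean absolute value of a sum of $k$ uniform signs, which is at least $\sqrt{k/2}$ by Khintchine's inequality. So $M_k'(m)\ge\sqrt k/2$ for $|m|\le1/(2\sqrt k)$. The votes thus follow the separation model with $L$ labels and parameter $h'=\min\{1/4,h\sqrt k/2\}$, and
$$h'^2L^{r+1}\ge\min\{L^{r+1}/16,\ h^2KL^r/12\}\ge C/16.$$

If $r=3$, Lemma 4.1(c) gives $\theta^\circ(L,h')\le\epsilon/2$, and Theorem 4.2 applies.

If $r=1$, the construction in B.6 gives a polynomial $p$ of degree at most $L$ within $\epsilon/2$ of the sign function for $h'\le|m|\le1$. It is bounded by $2$ on $[\frac12,1]$. Expanding it in the polynomials $T_j(4m-3)$ shows that $\sum_j|p_j|=2^{O(L)}$. Apply the rule from B.7 to the votes, and use the scores (11) in Theorem 3.4.

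(b) Apply Theorem 3.6(a) with $\theta=2\epsilon$. Every law used below is the law of one sign, or a mixture of at most $K+1$ laws $P_m$. So polynomial-size circuits sample it to the required accuracy. Consequently, for large $d$, every such identity (2) that holds within distance $1/(100N)$ must have
$$t<2\epsilon\le1/8.\tag{12}$$

The exact identities from B.7, together with Lemma 4.1(c), now give $h^2K^{r+1}\ge c_1$ for a universal $c_1>0$. Put $L=\lceil\log_2(100N)\rceil$. This settles the cases $r=0$ and $K\le L$.

Suppose $r\in\{1,3\}$ and $K>L$, and put $\Delta=\frac14\sqrt{L/K}$. If $h>\Delta/2$, then $h^2K>L/64$ and we are done. So assume $h/\Delta\le1/2$.

For any $A:\{\pm1\}^K\to[-1,1]$, let $a_L$ be the part of (1) of degree at most $L$. By Cauchy–Schwarz and Parseval, for $|m|\le\Delta$,
$$|a(m)-a_L(m)|^2\le\sum_{j>L}\binom Kj\Delta^{2j}\le\sum_{j>L}\Big(\frac{eK\Delta^2}j\Big)^j\le4^{-L}.\tag{13}$$

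For $r=3$, apply Lemma 4.1(a) with parameters $(L,h/\Delta)$, and multiply all points by $\Delta$. We obtain laws $V,W\in\mathcal C_+$ and $U=P_{-h}$, with weight $t=\theta^\circ(L,h/\Delta)$. The mixing measures of $(1-t)V+tU$ and $W$ give the same integral to every polynomial $a_L$. By (13), the means of any $A$ under these two laws differ by at most $2\cdot2^{-L}$. So (2) holds within distance $2^{-L}\le1/(100N)$.

For $r=1$, let $A$ be the rule in use. Apply Lemma 4.1(b), with the same parameters, to $m\mapsto a_L(\Delta m)$. By (13), the aggregated model satisfies (2) within distance $2^{-L}$, with $t\ge\theta^\bullet(L,h/\Delta)$.

In both cases, (12) and Lemma 4.1(c) give $(h/\Delta)^2L^{r+1}\ge c_1$, that is, $16h^2KL^r\ge c_1$. Since $L=O(\log N)$, the claim follows. ∎

### B.9 Proof of Corollaries 4.6 and 4.7

**Corollary 4.6.** As $\eta$ runs over $(0,1/2)$, the value $\theta^\circ$ increases continuously from $0$ to $1$. By bisection, choose rational noise bounds $\eta^{(1)}<\dots<\eta^{(k)}$, with $k=O(1/\gamma)$, whose values $\theta_i$ satisfy
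$$\theta_1\in[\gamma/4,\gamma/2],\qquad\theta_{i+1}-\theta_i\le\gamma/2,\qquad\theta_k\in[\tfrac12-\tfrac\gamma2,\tfrac12].$$
Put $\gamma'=\gamma\theta_1/6$. For each $i$, run the learner with the scores for $\eta^{(i)}$ and accuracy $\gamma'$, aborting at its time bound. Estimate the score of its output $g_i$ within $\gamma'$, and accept $g_i$ if the estimate is at least $-2\gamma'$. Return the first accepted classifier, or a coin flip if there is none.

With high probability, every accepted classifier has score at least $-3\gamma'$, and the first $i$ with $\eta^{(i)}\ge\eta$ is accepted if it exists. There are three cases.

- If this first $i$ is returned, the error is at most $\theta_i+3\gamma'\le\theta^\circ+\gamma$.
- If nothing is accepted, then $\theta^\circ>\theta_k$, so $1/2\le\theta^\circ+\gamma$.
- Suppose an $i$ with $\eta^{(i)}<\eta$ is returned. Let $q(x)$ be the probability that a label differs from $g_i(x)$. By (10), $\mathbb E\,T_K(2q(X)/\eta^{(i)}-1)\le1+\gamma$. The integrand is always at least $-1$, and it is at least $T_K(u)$ where $g_i$ errs. Hence $R(g_i)\le(2+\gamma)/(1+T_K(u))\le\theta^\circ+\gamma$.

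**Corollary 4.7.** Put $\theta=2/(1+u^K)$ and
$$\psi_y(z)=\frac\theta2\Big(1-\prod_{i=1}^K\Big(\frac2\eta\mathbf 1\{z_i\ne y\}-1\Big)\Big).$$
The factors are independent given $x$. Their means lie in $[-1,1]$ if $y$ is the clean label, and are at least $u$ otherwise. So these are scores of level $\theta$.

Conversely, let $B_q$ be the law of a sign that differs from $y$ with probability $q$. Then
$$B_{1-\eta}=\frac{u+1}2B_\eta-\frac{u-1}2B_0.$$
Expanding the $K$-fold product writes $B_{1-\eta}^{\otimes K}\in\mathcal Q_{-y}$ as a signed combination of members of $\mathcal Q_y$. The coefficients sum to $1$, and their magnitudes sum to $u^K$. The positive ones therefore sum to $1/\theta$. Moving the negative terms to the other side gives (2) with $t=\theta$.

Finally, the error probability of majority vote is increasing in each annotator's noise rate. Its range is again $[0,\eta_K]$, so its masking rate is unchanged. ∎
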